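\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sA}{\mathsf A}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}
\newcommand{\cN}{\mathcal N}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}
\title{Eigenspace dynamics under free addition\\ and the orthogonality catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the principal angles between a spectral subspace of a large symmetric matrix $A$ and a spectral subspace of $A+H(t)$, where $H(t)$ is an $N\times N$ GOE matrix with entries of variance $t/N$. No spectral gap is assumed. Let $A$ be bounded, with a limiting spectral distribution. For fixed $t$, we show that one quadratic equation determines the limiting law of the angles from the overlaps of single eigenvectors. The overlap distance of Allez and Bouchaud converges to the corresponding value whenever the second subspace is at least as large as the first. This answers their question on the non perturbative regime. For small $t$, we suppose that the density of states is H\"older continuous, with value $\rho>0$ at the Fermi level, and that the eigenvalues of $A$ follow it around that level. We prove that the squared overlap of the two Fermi seas is then $\exp(-Nt\rho^2\ln(1/t)+O(Nt))$ as soon as $Nt$ is bounded below. When $1/N\ll t\ll1$, the angles of order one have a universal distribution, which determines the next term.
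\end{abstract}

\section{Introduction}

Adding a matrix $H(t)$ of the Gaussian orthogonal ensemble (GOE) to a large symmetric matrix $A$ mixes its eigenvectors. Allez and Bouchaud \cite{AB14}, using a method of Ledoit and P\'ech\'e \cite{LP}, showed that each new eigenvector spreads over the spectrum of $A$ with a Lorentzian profile. For small $t$ its width is $\Gamma=\pi t\rho$, where $\rho$ is the local density of states. Much is now known about the fluctuations of individual eigenvectors \cite{BY,Ben}, their decorrelation \cite{CEHK}, and traces of products of finitely many resolvents \cite{CES}.

The applications in \cite{AB12}, to quantum dissipation and to risk control, call for a comparison of whole subspaces. There, two eigenspaces are compared through the singular values of their overlap matrix $G$ and a distance $D$ proportional to $-\ln\det(G^\dagger G)$. For two Fermi seas, $\det G$ is the scalar product of two many-body ground states, and its decay is Anderson's orthogonality catastrophe \cite{And}. The distance $D$ was computed to first order in $t$ in \cite{VLG,AB12,AB14}. The paper \cite{AB14} ends by asking for its value at arbitrary $t$.

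There are two difficulties. The determinant involves correlations of all orders between overlaps, and a single very small singular value could dominate it. We deal with both, without a spectral gap.

For fixed $t$ and any bounded $A$ with a limiting spectral distribution, Theorem \ref{main} gives the limit of the singular value distribution and of $D$ in terms of one quadratic equation. The input of this equation is the Lorentzian of \cite{AB14}. For small $t$, and under a regularity hypothesis at the ends of the spectral window, Theorem \ref{meso} gives $\ln\det(G^\dagger G)$ up to $O(Nt)$ whenever $Nt$ is bounded below. When $1/N\ll t\ll1$ it also gives the term of order $Nt$, through a universal law for the angles. In particular, the factor $\ln N$ of perturbation theory \cite{VLG,AB12} must be replaced by $\ln(1/t)$.

The closest predecessor of our equation is the work of Eynard and Orantin \cite{EO}. They expressed the planar mixed correlation functions of the formal two-matrix model through the two-point function, as sums over planar permutations. To first order in its parameter, our equation is the four-point formula recalled in \cite[Eq.~(2-27)]{EO}. Here all orders are summed at once, for discontinuous functions of the matrices. For Schr\"odinger operators, the series \eqref{series} below was used in \cite{GKMO} to bound the ground state overlap from above. A lower bound requires control of the tail of that series.

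Section \ref{def} fixes the model. Section \ref{finiteN} bounds the number of small singular values at finite $N$. The two theorems are stated and discussed in section \ref{largeN}, and proved in sections \ref{proof1} and \ref{proof2}. Section \ref{semi} works out the semi-circular case.

\section{Definition and main notations}\label{def}

Let $A=A_N$ be a deterministic real symmetric matrix, with eigenvalues $a_1\le\dots\le a_N$ and orthonormal eigenvectors $\phi_j$. Let $H=H(t)$ be real symmetric with density proportional to $\exp(-\frac N{4t}\Tr H^2)$, and put
\[
M=A+H .
\]
The eigenvalues $\lambda_1<\dots<\lambda_N$ of $M$ are almost surely distinct, and we call the eigenvectors $\psi_i$. By invariance of the GOE we may take $A$ diagonal.

We compare the subspaces
\[
V_0=\operatorname{span}\{\phi_j:j\in\mathcal I\},\qquad V_1=\operatorname{span}\{\psi_i:i\in\mathcal J\}.
\]
The set $\mathcal I$ is deterministic, while $\mathcal J$ may be a measurable function of the eigenvalues of $M$. We always require $P:=|\mathcal I|\le Q:=|\mathcal J|$. The $Q\times P$ matrix $G=(\langle\psi_i|\phi_j\rangle)$ has singular values $s_1,\dots,s_P\in[0,1]$, which are the cosines of the principal angles. The overlap distance of \cite{AB12} is
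\[
D(V_0,V_1)=-\frac1P\sum_{k=1}^P\ln s_k .
\]
Let $p,q$ be the orthogonal projections on $V_0,V_1$. Write $e^\perp=1-e$ for a projection $e$, and set $X=pq^\perp p$. The eigenvalues of $X$ on $V_0$ are the $1-s_k^2$, so
\begin{equation}\label{series}
2P\,D(V_0,V_1)=-\ln\det(G^\dagger G)=\sum_{n\ge1}\frac{\Tr X^n}{n}.
\end{equation}
The term $n=1$ is known as the Anderson integral.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the unnormalized Schatten norms. The Stieltjes transform of a measure is $G_\mu(z)=\int\mu(dx)/(x-z)$. Let $\mu_0^N=\frac1N\sum_j\delta_{a_j}$.

\begin{hypothesis}\label{H1}
The norms $\|A_N\|$ are bounded and $\mu_0^N$ converges weakly to a probability measure $\mu_0$.
\end{hypothesis}

This is all we need for fixed $t$. For small $t$ we use the following condition, at an energy $\gamma$ and with a parameter $\Delta\ge0$.

\begin{hypothesis}\label{H2}
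The probability measure $\mu_0$ has a compactly supported density $\rho_0$, H\"older continuous on $\R$ with exponent $\vartheta\in(0,1)$, and $\rho_0(\gamma)>0$. For every bounded interval $U$ having $\gamma$ as an endpoint,
\[
|\mu_0^N(U)-\mu_0(U)|\le\Delta\,t\,(1+|U|/t)^{2/3}.
\]
\end{hypothesis}

If the $a_j$ are the quantiles of $\rho_0$, as in \cite{AB14}, the inequality holds with $\Delta=2/(Nt)$. A random $A$ independent of $H$ can be treated by conditioning.

\section{Nearly orthogonal directions in finite dimension $N$}\label{finiteN}

Let $\cN(\sigma)=\#\{k:s_k\le\sigma\}$. We bound this number by integrating by parts along rotations of $M$. The idea of deducing regularity of two projections from such rotations comes from Voiculescu's liberation theory \cite{Voi,HU}. We need an estimate at finite $N$, in which only the levels near the ends of the window are rotated.

\begin{proposition}\label{wegner}
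Let $w$ be the projection on the span of $W$ of the vectors $\phi_j$, whose eigenvalues lie in an interval of length $\Lambda$. For $0<\sigma\le1/4$,
\[
\E\,\cN(\sigma)\le256\,\E\|w^\perp(p-q)\|_4^4+\sqrt{6\sigma}\,\Big(W^2+W^{3/2}\Lambda\sqrt{N/t}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $\varphi(s)=\sqrt{\sigma^2+s^2}$, and $F(Y)=\Tr\sqrt{\sigma^2+Y^\dagger Y}$ for real $N\times N$ matrices $Y$. The gradient $\nabla F=Y(\sigma^2+Y^\dagger Y)^{-1/2}$ has norm at most $1$. Let $Y=\sum_ks_ky_kx_k^\dagger$ be a full singular value decomposition, and let $B_{jk}=y_j^\dagger Bx_k$. Apply the divided difference formula \cite[Theorem V.3.3]{Bha} to $2F(Y)=\Tr\varphi\left(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\right)$. This gives
\begin{align*}
F''(Y)[B,B]={}&\sum_{j,k}\frac{\varphi'(s_j)-\varphi'(s_k)}{s_j-s_k}\Big(\frac{B_{jk}+B_{kj}}2\Big)^2\\
&+\sum_{j,k}\frac{\varphi'(s_j)+\varphi'(s_k)}{s_j+s_k}\Big(\frac{B_{jk}-B_{kj}}2\Big)^2 .
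\end{align*}
Both coefficients are averages of $\varphi''$. They are positive, and at least $1/(3\sigma)$ when $s_j,s_k\le\sigma$.

Take $Y=qp$. Since $Q\ge P$, there are orthonormal families $x_k\in V_0$ and $y_k\in V_1$, $k\le P$, with $qx_k=s_ky_k$ and $py_k=s_kx_k$. Let $\mathsf X,\mathsf Y$ be the matrices whose $\cN=\cN(\sigma)$ columns are the $x_k,y_k$ with $s_k\le\sigma$. Then
\begin{equation}\label{hess}
F''(qp)[B,B]\ge\frac1{3\sigma}\|\mathsf Y^\dagger B\,\mathsf X\|_2^2 .
\end{equation}

For indices $i<j$ belonging to $w$, let $\Xi=\phi_i\phi_j^\dagger-\phi_j\phi_i^\dagger$, and let $\partial_\Xi$ denote the derivative along the flow $M\mapsto e^{-\theta\Xi}Me^{\theta\Xi}$. This flow preserves Lebesgue measure and the spectrum. It turns $\mathcal F(M):=F(qp)$ into $F(qe^{\theta\Xi}p)$. With $T=\nabla F(qp)=qTp$, we get
\[
\partial_\Xi\mathcal F=T_{ij}-T_{ji},\qquad
\partial_\Xi^2\mathcal F=F''(qp)[q\Xi p,q\Xi p]+\Tr(T^\dagger\Xi^2).
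\]
The density of $M$ is proportional to $e^{-\mathcal U}$, where $\mathcal U=\frac N{4t}\Tr(M-A)^2$, and $\partial_\Xi\,\mathcal U=\frac Nt(a_i-a_j)H_{ij}$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\sum_\Xi\E\,\partial_\Xi^2\mathcal F=\sum_\Xi\E[\partial_\Xi\mathcal F\,\partial_\Xi\,\mathcal U]
\le\sqrt{2W}\Big(\frac{W^2}2\,\frac{N\Lambda^2}t\Big)^{1/2}.
\]
Since $\sum_\Xi\Xi^2=-(W-1)w$, we deduce from \eqref{hess} that
\begin{equation}\label{ibp}
\E\sum_\Xi\|\mathsf Y^\dagger\Xi\,\mathsf X\|_2^2\le3\sigma\Big(W^2+W^{3/2}\Lambda\sqrt{N/t}\Big).
\end{equation}

By Lagrange's identity, the sum on the left equals
\[
\|w\mathsf X\|_2^2\,\|w\mathsf Y\|_2^2-\|\mathsf Y^\dagger w\mathsf X\|_2^2 .
\]
The last term is at most $\sigma^2\cN$, because $\mathsf Y^\dagger w\mathsf X=(p\mathsf Y)^\dagger w\mathsf X$. Put $Z=\|w^\perp(p-q)\|_4^4$. From $\mathsf X=(p-q)\mathsf X+q\mathsf X$ we get
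\[
\|w^\perp\mathsf X\|_2\le(Z\cN)^{1/4}+\sigma\sqrt{\cN},
\]
and the same bound holds for $\mathsf Y$. On the event $\cN\ge256Z$, both $\|w\mathsf X\|_2^2$ and $\|w\mathsf Y\|_2^2$ are therefore at least $3\cN/4$, and the sum in \eqref{ibp} is at least $\cN^2/2$. We conclude with $\E\cN\le256\,\E Z+\E[\cN^2\ind_{\cN\ge256Z}]^{1/2}$.
\end{proof}

This controls the tail of \eqref{series}. Indeed, separating the $s_k>1/4$ from the others, we have for $n\ge2$
\begin{equation}\label{tail}
\Tr X^n\le\Big(\frac{15}{16}\Big)^{n-2}\Tr X^2+\int_0^\infty2n\sigma e^{-n\sigma^2}\,\cN\big(\min(\sigma,\tfrac14)\big)\,d\sigma .
\end{equation}
The choice $w=1$ gives, with $C$ depending only on a bound for $\|A\|$,
\begin{equation}\label{global}
\E\Tr X^n\le CN(1+t^{-1/4})\,n^{-1/4},\qquad n\ge1 .
\end{equation}

\section{Eigenspace dynamics in the large $N$ limit}\label{largeN}

Following \cite{AB14}, we distinguish three regimes.
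\begin{itemize}
\item In the \emph{perturbative} regime, $Nt\to0$. Take $V_0$ associated to $[\gamma_-,\gamma_+]$ and $V_1$ to $[\gamma_--\delta,\gamma_++\delta]$. The result of \cite{AB12} is
\begin{equation}\label{pert}
-\E\ln\det(G^\dagger G)\approx Nt\int_{\gamma_-}^{\gamma_+}dx\int_{y\notin[\gamma_--\delta,\gamma_++\delta]}dy\,\frac{\rho_0(x)\rho_0(y)}{(x-y)^2}.
\end{equation}
For $\delta=0$ the divergence is cut off at the level spacing, which gives a factor $\ln N$.
\item In the \emph{semi-perturbative} regime, $t\to0$ but $Nt$ is not small. Fixed margins $\delta>0$ are considered in \cite{AB14}. Theorem \ref{meso} treats margins of order $t$, including zero.
\item In the \emph{non perturbative} regime, $t$ is fixed. This is Theorem \ref{main}.
\end{itemize}

We first recall the results on single eigenvectors. Let $\mu_t$ be the free convolution of $\mu_0$ with the semi-circular law of variance $t$.

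\begin{proposition}[Biane \cite{Bi97,Bi98}; Allez and Bouchaud \cite{AB14}]\label{known}
The measure $\mu_t$ has a bounded continuous density $\rho_t$. The function $G_{\mu_t}$ is bounded, has continuous boundary values $H_{\rho_t}\pm i\pi\rho_t$ on the two sides of $\R$, and satisfies $G_{\mu_t}(\zeta)=G_{\mu_0}(\zeta+tG_{\mu_t}(\zeta))$. Under Hypothesis \ref{H1}, the mean of $\frac1N\sum_{i,j}\langle\psi_i|\phi_j\rangle^2\delta_{(a_j,\lambda_i)}$ converges weakly to
\begin{equation}\label{Phi}
\Phi(dx,dy)=\frac{t\,\mu_0(dx)\,\rho_t(y)\,dy}{(x-y-tH_{\rho_t}(y))^2+\pi^2t^2\rho_t(y)^2}.
\end{equation}
For bounded measurable $\varphi$ and $\zeta\notin\R$,
\begin{equation}\label{subord}
\int\frac{\varphi(x)}{y-\zeta}\,\Phi(dx,dy)=\int\frac{\varphi(x)\,\mu_0(dx)}{x-\zeta-tG_{\mu_t}(\zeta)}.
\end{equation}
\end{proposition}

Our unknown is a deformation $\kappa_r$ of $\Phi$, made of complex measures on $\R^2$. For $z,\zeta\in\C\setminus\R$ and bounded $\varphi(x,y)$, write
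\[
[\varphi]=\int\frac{\varphi(x,y)\,\kappa_r(dx,dy)}{(x-z)(y-\zeta)}.
\]
Given functions $f(x)$ and $g(y)$, the equation is
\begin{equation}\label{master}
[1]-r[fg]+rt\big([1][fg]-[f][g]\big)=\frac{G_{\mu_t}(\zeta)-G_{\mu_0}(z)}{\zeta+tG_{\mu_t}(\zeta)-z}.
\end{equation}
By \eqref{subord}, the right-hand side is $\int\Phi(dx,dy)/((x-z)(y-\zeta))$.

\begin{theorem}\label{main}
Assume Hypothesis \ref{H1} and fix $t>0$. Let $I,J$ be finite unions of intervals with $\mu_0(\partial I)=0$ and $0<\mu_0(I)\le\mu_t(J)$. Let $\mathcal I=\{j:a_j\in I\}$. Suppose that $Q\ge P$ and that $\mathcal J$ differs from $\{i:\lambda_i\in J\}$ by $o(N)$ elements in probability. Put $f=\ind_I$ and $g=\ind_{J^c}$.
\begin{enumerate}
\item[(i)] There is a unique series of complex measures $\kappa_r=\sum_{n\ge0}r^n\kappa^{(n)}$, convergent in total variation for $|r|<1$, which solves \eqref{master} for all $z,\zeta\notin\R$.
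\item[(ii)] The measure $\frac1P\sum_k\delta_{s_k}$ converges weakly in probability to the probability measure $\nu$ on $[0,1]$ determined by
\[
\mu_0(I)\int\frac{1-s^2}{1-r(1-s^2)}\,\nu(ds)=\kappa_r(I\times J^c),\qquad|r|<1 .
\]
\item[(iii)] The overlap distance converges in $L^1$:
\begin{equation}\label{Dlimit}
D(V_0,V_1)\longrightarrow\frac1{2\mu_0(I)}\int_0^1\kappa_r(I\times J^c)\,dr<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

The freedom in $\mathcal J$ allows windows defined by ranks, including square overlap matrices. It also allows the windows defined by energies in \cite{AB14}, completed by additional eigenvectors on the event that they contain fewer than $P$. Without such a completion $D$ would be infinite on that event.

Formula \eqref{Dlimit} is the non perturbative form of \eqref{pert}. One recovers \eqref{pert} by replacing $\kappa_r$ with $\kappa_0=\Phi$, and then $\Phi$ with its first order in $t$. The formula is implicit, but the $\kappa^{(n)}$ are given by the recursion \eqref{recursion} below. By \eqref{global}, keeping $n$ terms gives the limit of $D$ up to $O(n^{-1/4})$.

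We turn to small $t$. Fix $\gamma_-<\gamma_+$ and let $\mathcal I=\{j:a_j\in[\gamma_-,\gamma_+]\}$. Let $\mathcal J$ be this interval of integers, enlarged by $k_-\ge0$ indices on the left and $k_+\ge0$ on the right, with $k_\pm$ deterministic. Put $\rho_\pm=\rho_0(\gamma_\pm)$ and $\Gamma_\pm=\pi t\rho_\pm$, and define
\[
S(t)=\int_{\gamma_-}^{\gamma_+}dx\int_{y\notin[\gamma_--\Gamma_-,\,\gamma_++\Gamma_+]}dy\,\frac{\rho_0(x)\rho_0(y)}{(x-y)^2}.
\]
We allow the Fermi sea $\gamma_-=-\infty$. In that case all terms and conditions at $\gamma_-$ are omitted.

\begin{theorem}\label{meso}
Fix $\rho_0$, $\gamma_\pm$ and $L\ge1$. Assume Hypothesis \ref{H2} at $\gamma_\pm$, and
\[
\|A\|\le L,\qquad\Delta\le L,\qquad Nt\ge1/L,\qquad k_\pm\le LNt .
\]
\begin{enumerate}
\item[(i)] There are $t_0,C>0$, depending only on $\rho_0,\gamma_\pm,L$, such that for $t\le t_0$
\[
\E\Big|\ln\det(G^\dagger G)+Nt\,(\rho_-^2+\rho_+^2)\ln\frac1t\Big|\le CNt .
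\]
\item[(ii)] There are nonzero measures $\nu_\xi$ on $(0,1)$, depending only on $\xi\ge0$, with the following property. Suppose that
\[
t\to0,\qquad Nt\to\infty,\qquad\Delta\to0,\qquad\frac{k_\pm}{N\rho_\pm\Gamma_\pm}\to\xi_\pm .
\]
Then $\frac1{Nt}\sum_k\delta_{s_k}$ converges to $\rho_-^2\nu_{\xi_-}+\rho_+^2\nu_{\xi_+}$, vaguely on $[0,1)$ and in probability. Moreover, in $L^1$,
\begin{equation}\label{cross}
-\frac{\ln\det(G^\dagger G)}{Nt}-S(t)\longrightarrow\rho_-^2\,\mathcal C(\xi_-)+\rho_+^2\,\mathcal C(\xi_+),
\end{equation}
where
\begin{align*}
\mathcal C(\xi)&=1-\tfrac12\ln(1+\xi^2)-\xi\arccot\xi+\mathcal R(\xi),\\
\mathcal R(\xi)&=\int(s^2-1-2\ln s)\,\nu_\xi(ds).
\end{align*}
The function $\mathcal R$ is finite, positive and nonincreasing, and it tends to $0$ at infinity.
\end{enumerate}
\end{theorem}

Consider two Fermi seas with the same number of particles. For $Nt$ fixed, part (i) says that $(\det G)^2=N^{-Nt\rho_+^2}e^{O(1)}$, with $O(1)$ bounded in $L^1$. This is the exponent found for small $Nt$ by Vallejos, Lewenkopf and Gefen \cite{VLG} and in \cite[Eq.~(3.6)]{AB12}. Under Hypothesis \ref{H2} it is thus exact for every value of $Nt$. For $t=N^{-\alpha}$ with $0<\alpha<1$, the perturbative formula overestimates $D$ by the factor $1/\alpha$: the divergence is cut off at the width $\Gamma$ of the Lorentzian, not at the level spacing.

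The parameter $\xi$ is the margin in units of $\Gamma$. For large $\xi$ we have $\mathcal C(\xi)=-\ln\xi+o(1)$. This amounts to replacing $\Gamma$ by $\delta=\xi\Gamma$ in $S(t)$, so \eqref{cross} joins \eqref{pert}. For finite $\xi$, the number of angles of order one is of order $Nt$. They contribute the term $\mathcal R$, which the Anderson integral misses.

\section{Proof of Theorem \ref{main}}\label{proof1}

We work in a von Neumann algebra with a faithful normal tracial state $\tau$. Let $a$ have law $\mu_0$, and let $b-a$ be a semi-circular element of variance $t$, free from $a$. We use two standard facts \cite[Section 5.4]{AGZ}. First, normalized traces of polynomials in $(A,M)$ converge in probability to the traces of the same polynomials in $(a,b)$. Second, if $F$ is a polynomial in $b$ and in bounded functions of $a$, then
\begin{equation}\label{SD}
\tau((b-a)F)=t\,(\tau\otimes\tau)(\partial F).
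\end{equation}
Here $\partial$ is the derivation which sends $b$ to $1\otimes1$ and functions of $a$ to $0$.

Let $f,g$ be any Borel functions with values in $[-1,1]$, and let $K=1-rf(a)g(b)$ with $|r|<1$. Left multiplication by $b$ and right multiplication by $a$ commute on $L^2(\tau)$. Their joint spectral measure, taken between the vectors $K^{-1}$ and $1$, is a complex measure $\kappa_r$ such that
\begin{equation}\label{kappa}
\int\varphi(x)\chi(y)\,\kappa_r(dx,dy)=\tau\big(\chi(b)K^{-1}\varphi(a)\big).
\end{equation}
Expanding $K^{-1}$ gives $\kappa_r=\sum r^n\kappa^{(n)}$, where each $\kappa^{(n)}$ has total variation at most $1$.

\begin{lemma}\label{detlemma}
The measure defined by \eqref{kappa} satisfies
\begin{equation}\label{det}
\det\begin{pmatrix}1-t[1]&rt[f]\\-t[g]&1+rt[fg]\end{pmatrix}=\frac{\zeta-z+tG_{\mu_0}(z)}{\zeta-z+tG_{\mu_t}(\zeta)}.
\end{equation}
\end{lemma}

The matrix on the left, which we call $\Psi(\zeta)$, is modelled on the Baker function of the spin Calogero--Moser system \cite{BGK}. We show that its jump across $\R$ has a determinant independent of $f$, $g$ and $r$.

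\begin{proof}
We may assume that $g$ is a polynomial bounded by $1$ on the spectrum of $b$. Indeed, such polynomials approximate any $g$ in $L^2(\mu_t)$. The operators $K^{-1}$ then converge in $L^2(\tau)$ with bounded norms, so the four brackets converge.

Fix $z$. Introduce the row $u=(1,-rf(a))$ and the column $v(y)=(1,g(y))^{T}$, so that $K=u\,v(b)$. Let the bounded row vectors $\ell_0(b)$ and $\ell_1(b)$ be the conditional expectations of $K^{-1}u$ and $K^{-1}u(a-z)^{-1}$ onto the algebra generated by $b$. By traciality,
\begin{equation}\label{norms}
\ell_0(y)v(y)=1\quad\mu_t\text{-a.e.},\qquad\int\ell_1v\,d\mu_t=\tau\big(K^{-1}(a-z)^{-1}K\big)=G_{\mu_0}(z).
\end{equation}
By \eqref{kappa},
\[
\Psi(\zeta)=1-t\int\frac{v(y)\ell_1(y)}{y-\zeta}\,\rho_t(y)\,dy .
\]
Let $\Psi_0(y)$ be the same expression for real $\zeta=y$, taken as a principal value.

Apply \eqref{SD} to $F=\chi(b)K^{-1}u(a-z)^{-1}$, with $\chi$ a polynomial. This is legitimate because the Neumann series of $K^{-1}$ can be differentiated term by term: the $n$-th term contributes $O(n|r|^n)$. Since $(a-z)^{-1}a=1+z(a-z)^{-1}$, the left-hand side of \eqref{SD} is
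\[
\int\chi(y)\big((y-z)\ell_1(y)-\ell_0(y)\big)\,\mu_t(dy).
\]
Since $\partial K^{-1}=-(K^{-1}u\otimes1)\,\partial v(b)\,(1\otimes K^{-1})$, the right-hand side is
\[
t\iint\frac{\chi(y)-\chi(y')-\chi(y)\ell_0(y)\big(v(y)-v(y')\big)}{y-y'}\,\ell_1(y')\,\mu_t(dy)\mu_t(dy').
\]
By \eqref{norms}, the numerator equals $\chi(y)\ell_0(y)v(y')-\chi(y')$. As $\rho_t$ is bounded, the two terms can be integrated separately as principal values, which converge in $L^2$. The right-hand side becomes $\int\chi\,\big(\ell_0(\Psi_0-1)-tH_{\rho_t}\ell_1\big)d\mu_t$. Since $\chi$ is arbitrary,
\begin{equation}\label{pointwise}
c(y)\,\ell_1(y)=\ell_0(y)\Psi_0(y)\quad\mu_t\text{-a.e.},\qquad c(y):=y-z+tH_{\rho_t}(y)\ne0 .
\end{equation}

By the Plemelj formula and \eqref{pointwise}, the boundary values of $\Psi$ are
\[
\Psi_\pm=\Psi_0\mp i\pi t\rho_t\,v\ell_1=\Big(1\mp\frac{i\pi t\rho_t}c\,v\ell_0\Big)\Psi_0
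\]
almost everywhere on $\R$. The matrix $v\ell_0$ has rank one and trace one, so
\[
\det\Psi_\pm=\frac{c\mp i\pi t\rho_t}c\,\det\Psi_0 .
\]
The boundary values of $\zeta-z+tG_{\mu_t}(\zeta)$ are $c\pm i\pi t\rho_t$. Hence the function
\[
\zeta\longmapsto\big(\zeta-z+tG_{\mu_t}(\zeta)\big)\det\Psi(\zeta)
\]
has the same boundary values from both sides. They are attained in $L^1_{\rm loc}$, because those of $\Psi$ are attained in $L^2_{\rm loc}$. By Morera's theorem the function is entire. At infinity, \eqref{norms} gives $\det\Psi=1+tG_{\mu_0}(z)/\zeta+O(\zeta^{-2})$. By Liouville's theorem the function equals $\zeta-z+tG_{\mu_0}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Expanding the determinant in \eqref{det} gives \eqref{master}, so a solution exists. For any solution, let $[\cdot]_n$ be the bracket of $\kappa^{(n)}$. Then $[1]_0$ is the right-hand side of \eqref{master}, and
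\begin{equation}\label{recursion}
[1]_{n+1}=[fg]_n-t\sum_{j=0}^n\big([1]_j[fg]_{n-j}-[f]_j[g]_{n-j}\big).
\end{equation}
A complex measure on $\R^2$ is determined by its double Stieltjes transform. This proves (i).

Next we claim that $\frac1N\Tr X^n\to\tau((f(a)g(b))^n)$ in $L^1$ for each $n\ge1$. The analogous statement for continuous $f,g$ follows from polynomial approximation. In a product of contractions, replacing one factor changes the trace by at most the trace norm of the difference. We may therefore replace $q^\perp$ by $g(M)$ at a cost $o(N)$. We may also approximate the two indicators by continuous functions with values in $[0,1]$, since $\mu_0(\partial I)=\mu_t(\partial J)=0$. The claim follows.

By \eqref{kappa},
\[
\kappa_r(I\times J^c)=\sum_{n\ge1}r^{n-1}\tau\big((f(a)g(b))^n\big).
\]
As $P/N\to\mu_0(I)$, the method of moments gives (ii). By \eqref{global}, the terms of index larger than $n$ in \eqref{series} have total expectation $O(Nn^{-1/4})$. We can thus pass to the limit term by term in $L^1$, which gives (iii).
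\end{proof}

\section{Proof of Theorem \ref{meso}}\label{proof2}

We first study the upper end of the window. Translate it to $\gamma_+=0$ and multiply $M$ by $\pi\rho_+$, which multiplies $t$ by $\pi^2\rho_+^2$. This leaves $G$, $Nt\rho_+^2$, $N\rho_+\Gamma_+$ and $tS(t)$ unchanged, and changes $L$ and $\Delta$ by constant factors. We may thus assume that $\rho_0(0)=1/\pi$ and $\Gamma_+=t$. By Privalov's theorem, $G_{\mu_0}$ is bounded and $\vartheta$-H\"older on the closed upper half plane. Write $G_{\mu_0}(i0)=h+i$.

We measure energies in units of $t$ and set
\[
m=Nt,\quad\tr=\frac1m\Tr,\quad\sA=\frac At,\quad\sH=\frac Ht,\quad\sM=\sA+\sH+h,\quad\varepsilon=\Delta+\frac1m .
\]
The off-diagonal entries of $\sH$ have variance $1/m$, so $m$ plays the role of the dimension. The number $\varepsilon$ is bounded in case (i) and tends to $0$ in case (ii). Put
\[
R(z)=(\sM-z)^{-1},\qquad R_0(z)=(\sA-z)^{-1},\qquad\nn Y_r=(\E\tr|Y|^r)^{1/r}.
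\]
Let $p_x$ and $q_x$ be the spectral projections of $\sA$ and $\sM$ on $(-\infty,x]$. Let $p_+=p_0$, let $q_+$ be the projection on the lowest $\rk p_++k_+$ eigenvectors of $M$, and let $X_+=p_+q_+^\perp p_+$. Throughout, $t\le t_0$ is small and the standing assumptions of the theorem hold.

Let $U$ be an interval and let $\varphi$ be a $C^1$ function which is $O(1/|x|)$ at infinity. Hypothesis \ref{H2} and an integration by parts give
\begin{multline}\label{discr}
\Big|\tr(\ind_U\varphi)(\sA)-\int_U\varphi(x)\rho_0(tx)\,dx\Big|\\
\le\Delta\Big(2\sup_x(1+|x|)^{2/3}|\varphi(x)|+\int(1+|x|)^{2/3}|\varphi'(x)|\,dx\Big).
\end{multline}

\begin{lemma}\label{local}
Fix $c>0$ and let $\eta=\Im z\ge c(1+|\Re z|)$. Put $\omega=z-h+\E\tr R(z)$. For every deterministic matrix $d$ with $\|d\|\le1$ and every $r\ge2$,
\begin{align}
|\E\tr R-G_{\mu_0}(t\omega)|+|\tr R_0-G_{\mu_0}(tz)|&\le C_c\,\varepsilon\,\eta^{-1/3},\label{l1}\\
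\E\big|\tr d\big(R-(\sA-\omega)^{-1}\big)\big|^2&\le C_c\,m^{-2}\eta^{-3},\label{l2}\\
\E\|R\|_2^r&\le C_{c,r}\,(m/\eta)^{r/2}.\label{l3}
\end{align}
In particular $|\omega-z|\le C_c$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E[\sH R]=-\E[(\tr R)R+R^2/m]$. Hence
\begin{equation}\label{stein}
(\sA-\omega)\E R=1+\E[(\tr R-\E\tr R)R]+\E R^2/m .
\end{equation}
Let $y=\Im\E\tr R$, so that $\E\|R\|_2^2=my/\eta$ and $\Im\omega=\eta+y$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}(\tr dR)\le2m^{-3}\,\E\|RdR\|_2^2\le2y\,m^{-2}\eta^{-3}.
\]
Inserting this in \eqref{stein}, we find
\begin{equation}\label{bias}
\big|\E\tr d\big(R-(\sA-\omega)^{-1}\big)\big|\le\frac y{\eta+y}\Big(\frac2{m^2\eta^3}+\frac1{m\eta}\Big).
\end{equation}
By \eqref{discr}, $|\tr(\sA-\omega)^{-1}-G_{\mu_0}(t\omega)|\le C\Delta(1+|\omega|)^{2/3}/\eta$, and the same holds with $z$ in place of $\omega$. Taking $d=1$ in \eqref{bias}, we obtain $|\E\tr R|\le C_c(1+|\E\tr R|^{2/3})$. So $\E\tr R$ is bounded, and \eqref{l1} and \eqref{l2} follow. Finally, $\|R\|_2$ is an $\eta^{-2}$-Lipschitz function of $\sH$ for the norm $\|\cdot\|_2$. Gaussian concentration gives \eqref{l3}.
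\end{proof}

The next lemma shows that the large angles involve only the levels within $O(t)$ of the end of the window.

\begin{lemma}\label{localization}
For $K\ge1$ and $x,y\in[-K,K]$ with $y-x\ge K/3$,
\begin{equation}\label{DK}
\nn{p_xq_y^\perp}_4+\nn{q_xp_y^\perp}_4\le CK^{-1/4}.
\end{equation}
There is $K_0$ such that, for $K\ge K_0$ and $w_K=p_K-p_{-K}$,
\begin{equation}\label{loc}
\nn{w_K^\perp(p_+-q_+)}_4\le CK^{-1/4},\qquad\rk w_K\le CKm .
\end{equation}
Moreover,
\begin{equation}\label{decay}
\nn{p_+-q_+}_4\le C,\qquad\E\tr X_+^n\le Cn^{-1/9}\quad(n\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Take $z=i\eta$ with $\eta\ge1$, and let $\sH'$ be an independent copy of $\sH$. Pisier's inequality \cite[Theorem 2.2]{Pis} states that, for smooth $F$ and convex $\Theta$,
\[
\E\,\Theta\big(F(\sH)-\E F(\sH)\big)\le\E\,\Theta\big(\tfrac\pi2F'(\sH)[\sH']\big).
\]
It gives $\E\|R-\E R\|_4^4\le C\,\E\Tr(\sH'B)^4$, where $B=R\bar R\ge0$. The Wick expansion in $\sH'$ has twelve terms. Each is $m^{-2}$ times a product of at most three traces of powers of $B$, of total degree four. Each is therefore at most
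\[
m^{-2}(\Tr B)^2\Tr B^2\le m^{-2}\eta^{-2}\|R\|_2^6 .
\]
By \eqref{l3}, $\nn{R-\E R}_4\le C\eta^{-5/4}$.

By \eqref{stein}, $\E R-R_0=R_0\,\E[(\tr R-h)R+R^2/m]$. The expectation has operator norm at most $C/\eta$, and $\nn{R_0}_4\le C\eta^{-3/4}$. Hence $\nn{R-R_0}_4\le C\eta^{-5/4}$. Since $\arctan(x/K)=\int_K^\infty\Re(x-i\eta)^{-1}d\eta$, we get
\[
\nn{\arctan(\sM/K)-\arctan(\sA/K)}_4\le CK^{-1/4}.
\]
We now use the Davis--Kahan inequality \cite[Theorem VII.3.1]{Bha}. If $e,e'$ are spectral projections of symmetric matrices $B,B'$ on opposite half lines at distance $\delta$, it gives $\|ee'\|_4\le\|B-B'\|_4/\delta$. Here we may take $\delta=1/6$, and \eqref{DK} follows.

Hypothesis \ref{H2} gives the bound on $\rk w_K$. It also gives $\rk q_+\le\rk p_{K_0/3}$ if $K_0$ is large and $t_0$ is small. We have
\[
w_K^\perp(p_+-q_+)=p_{-K}q_+^\perp-p_K^\perp q_+ .
\]
The projection $q_+$ is comparable with each $q_y$. Also, any two projections satisfy $\rk e-\rk e'\le\|ee'^\perp\|_4^4$. Using $\rk p_0\le\rk q_+\le\rk p_{K/3}$, we obtain
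\begin{align*}
\|p_{-K}q_+^\perp\|_4&\le\|p_{-K}q_{-K/2}^\perp\|_4+\|q_{-K/2}\,p_0^\perp\|_4,\\
\|p_K^\perp q_+\|_4&\le\|p_K^\perp q_{2K/3}\|_4+\|p_{K/3}\,q_{2K/3}^\perp\|_4 .
\end{align*}
So \eqref{DK} implies \eqref{loc}. The case $K=K_0$ gives the first bound in \eqref{decay}, and hence $\E\tr X_+^2\le C$.

Finally, apply Proposition \ref{wegner} to the pair $(p_+,q_+)$, with $w=w_K$ and $\Lambda=2Kt$. We get
\[
\E\,\cN(\sigma)\le Cm\big(K^{-1}+\sqrt\sigma\,K^{5/4}\big).
\]
For $K=K_0\sigma^{-2/9}$ this is at most $Cm\sigma^{2/9}$. Now \eqref{tail} gives the second bound in \eqref{decay}.
\end{proof}

We next compute the Anderson integral.

\begin{lemma}\label{first}
Let $\xi=0$ in case (i) and $\xi=\xi_+$ in case (ii). Uniformly over intervals $U\subset(-\infty,0]$, the variables
\[
\tr(q_+-q_\xi)\quad\text{and}\quad\tr\big(\ind_U(A)q_+^\perp\big)-\int_Udx\int_{t\xi}^\infty dy\,\frac{\rho_0(x)\rho_0(y)}{(x-y)^2+t^2}
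\]
are bounded in $L^1$ in case (i), and tend to $0$ in $L^1$ in case (ii).
\end{lemma}

\begin{proof}
For $0<c\le1$ and real $x$, a direct computation gives
\[
\ind_{x\le0}=\frac12-\frac1\pi\int_0^\infty\Re\frac{d\eta}{x-i\max(\eta,c)}+O\Big(c\,\Im\frac1{x-ic}\Big).
\]
For the moment let $U$ be any interval, and let $d=\ind_U(A)$. Applying this formula to $\sA-\xi$ and $\sM-\xi$, we get
\begin{equation}\label{contour}
\tr d(p_\xi-q_\xi)=\frac1\pi\int_0^\infty\Re\tr d(R-R_0)\big(\xi+i\max(\eta,c)\big)\,d\eta+\mathcal E ,
\end{equation}
where $\E|\mathcal E|\le Cc+C_c\varepsilon$ by \eqref{l1}.

We compare this with
\[
Y_U=\frac1t\int\ind_U(x)\big(\ind_{x\le t\xi}-\ind_{y\le t(\xi-h)}\big)\,\Phi(dx,dy).
\]
By the same formula and \eqref{subord}, $Y_U$ is given up to $O(c)$ by the integral in \eqref{contour}, with $\tr d(R-R_0)(z)$ replaced by
\[
\int_{U/t}\Big(\frac1{x-\omega_*}-\frac1{x-z}\Big)\rho_0(tx)\,dx .
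\]
Here $\omega_*=z-h+G_{\mu_t}(t(z-h))=z-h+G_{\mu_0}(t\omega_*)$.

Let $z=\xi+i\eta$ with $\eta\ge c$. Both $\omega$ and $\omega_*$ lie within $C_c$ of $z$ and have imaginary part at least $\eta$. By \eqref{l1} and H\"older continuity, $|\omega-\omega_*|\le C_c(t^\vartheta+\varepsilon\eta^{-1/3})$. We apply \eqref{l2}, then \eqref{discr} with $\varphi=(x-\omega)^{-1}-(x-z)^{-1}$, and then replace $\omega$ by $\omega_*$. The two integrands differ in $L^1$ by at most
\[
C_c\big(\varepsilon\eta^{-4/3}+t^\vartheta\min(\eta^{-1},t^{-1}\eta^{-2})\big).
\]
Therefore
\begin{equation}\label{compare}
\E|\tr d(p_\xi-q_\xi)-Y_U|\le Cc+C_c\big(\varepsilon+t^\vartheta\ln(1/t)\big).
\end{equation}
The left-hand side is thus bounded in case (i). In case (ii) it tends to $0$, since $c$ is arbitrary.

It remains to evaluate $Y_U$. By Proposition \ref{known}, $|G_{\mu_s}-G_{\mu_0}|\le Cs^\vartheta$ on the closed upper half plane. The fixed point equation also implies the Burgers equation, which we write as $\partial_s\int\ln(x-\zeta)\mu_s(dx)=-\frac12G_{\mu_s}(\zeta)^2$. Integrating in $s$ and taking imaginary parts on the real axis, we find
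\[
\mu_t((-\infty,y])-\mu_0((-\infty,y])=\int_0^t\rho_s(y)H_{\rho_s}(y)\,ds .
\]
For $y=t(\xi-h)$ this equals $th/\pi+O(t^{1+\vartheta})$. Hence $Y_\R=O(t^\vartheta)$. The deterministic number $\tr(q_+-p_\xi)$ is bounded in case (i). It tends to $0$ in case (ii), where $k_+/m\to\xi/\pi$. With \eqref{compare}, this proves the first assertion.

For $U\subset(-\infty,0]$, we have $\tr d(p_\xi-q_\xi)=\tr dq_\xi^\perp$, and \eqref{Phi} gives
\[
Y_U=\int_Udx\int_{t\xi}^\infty dy\,\frac{\rho_0(x)\,\rho_t(y-th)}{|x-y-t(G_{\mu_t}(y-th+i0)-h)|^2}.
\]
Here $\rho_t(y-th)=\rho_0(y)+O(t^\vartheta)$ and $G_{\mu_t}(y-th+i0)-h=i+O(t^\vartheta+y^\vartheta)$. Since $|x-y-it|\ge\max(y,t)$, the denominator is $((x-y)^2+t^2)(1+O(t^\vartheta))$. So $Y_U$ equals the integral in the statement up to $O(t^\vartheta\ln(1/t))$. Finally, $|\tr d(q_+-q_\xi)|\le|\tr(q_+-q_\xi)|$ because the two projections are comparable.
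\end{proof}

For the higher terms of \eqref{series}, we start with products of resolvents. The recursion below is the usual one for such products (compare \cite{CES}). What we need is that it requires only $m\to\infty$ and that its limit does not depend on $\rho_0$. In case (ii), we call a sequence of random variables \emph{universal} if it converges in $L^2$ to a constant which is the same for all densities, matrices and times satisfying the hypotheses.

\begin{lemma}\label{chains}
In case (ii), let $n\ge2$ and $z_1,\dots,z_n\notin\R$, and put $R_j=R(z_j)$. Let $d_1,\dots,d_n$ be fixed bounded functions with finitely many discontinuities, evaluated at $\sA$. Then $T=\tr(R_1d_1\cdots R_nd_n)$ is universal.
\end{lemma}

\begin{proof}
By \eqref{l3}, all such traces are bounded in $L^2$, locally uniformly in the $z_j$. By the Poincar\'e inequality their variances are $O(m^{-2})$. It is thus enough to study $\E T$.

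Put $z^\sharp=z+i\operatorname{sgn}\Im z$. By Lemma \ref{local}, $\omega\to z^\sharp$ and $\tr R(z)\to h+z^\sharp-z$ in $L^2$. By Hypothesis \ref{H2}, $\tr\varphi(\sA)\to\frac1\pi\int\varphi$ for every bounded $\varphi=O(x^{-2})$ with finitely many discontinuities. Together with \eqref{l2}, this shows that two kinds of traces are universal:
\begin{equation}\label{base}
\tr(dR_1)\ \text{ for }d=O(1/|x|),\qquad\tr d(R_1-R_2)\ \text{ for bounded }d .
\end{equation}

We argue by induction on $n$. Let $d_0=(\sA-z_1^\sharp)^{-1}$, so that
\[
R_1=d_0-d_0(\sH+h+z_1^\sharp-z_1)R_1 .
\]
Insert this in $T$ and integrate by parts in $\sH$, using $\E[\sH'B\sH']=\tr B+B^{T}/m$. We obtain
\begin{align*}
\E T={}&\E\tr(d_0d_1R_2d_2\cdots R_nd_n)\\
&+\E\big[(\tr R_1-h-z_1^\sharp+z_1)\tr(d_0R_1d_1\cdots R_nd_n)\big]\\
&+\sum_{j=2}^n\E\big[\tr(R_1d_1\cdots d_{j-1}R_j)\,\tr(d_0R_jd_j\cdots R_nd_n)\big]+O(1/m).
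\end{align*}
The second line tends to $0$. All other traces are covered by the induction hypothesis or by \eqref{base}, except $\tr(R_1d_1\cdots d_{n-1}R_n)$. If $z_1\ne z_n$, the identity $R_nR_1=(R_1-R_n)/(z_1-z_n)$ reduces this trace to the same cases. The case $z_1=z_n$ follows from Cauchy's formula in $z_1$.
\end{proof}

\begin{lemma}\label{moments}
There are measures $\nu_\xi$ on $(0,1)$, depending only on $\xi$, such that in case (ii) with $\xi_+=\xi$, and for every $n\ge2$,
\[
\tr X_+^n\longrightarrow c_n(\xi):=\frac1{\pi^2}\int(1-s^2)^n\,\nu_\xi(ds)\quad\text{in }L^1 .
\]
The function $\mathcal R(\xi)=\pi^2\sum_{n\ge2}c_n(\xi)/n$ has the properties stated in Theorem \ref{meso}.
\end{lemma}

\begin{proof}
Let $K\ge\max(1,\xi)$, and let $\chi$ be a finite linear combination of the functions $(y-z)^{-1}$, $z\notin\R$. Then
\begin{multline*}
\nn{p_+q_+^\perp-p_+\chi(\sM)}_{2n}\le\nn{q_+-q_\xi}_{2n}+\nn{p_0q_K^\perp}_{2n}\\
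+\nn{(\ind_{(\xi,K]}-\chi)(\sM)}_{2n}.
\end{multline*}
The first term tends to $0$ by Lemma \ref{first}. The second is at most $(C/K)^{1/2n}$ by \eqref{DK}. Since $\E\tr R(z)\to h+i$ in the upper half plane, the mean eigenvalue counting measure of $\sM$, divided by $m$, converges vaguely to $dy/\pi$. Its integral of $(1+y^2)^{-1}$ stays bounded. The third term therefore tends to the norm of $\ind_{(\xi,K]}-\chi$ in $L^{2n}(dy/\pi)$.

The functions $\chi$ are dense in this space. We can thus choose a sequence of pairs $(K,\chi)$, independent of the model, along which the upper limit of the right-hand side tends to $0$. For each pair, $\tr|p_+\chi(\sM)|^{2n}$ is universal by Lemma \ref{chains}. Hence $\tr X_+^n=\tr|p_+q_+^\perp|^{2n}$ converges in $L^1$ to a constant $c_n(\xi)$ that depends only on $n$ and $\xi$.

Let $s_k$ be the singular values for the pair $(p_+,q_+)$. By the above, the measures $\frac1m\sum_k(1-s_k^2)^2\delta_{s_k}$ converge weakly in probability to a deterministic measure on $[0,1]$. It has no atom at $0$, by \eqref{decay}. By \eqref{loc}, $p_+q_+^\perp$ is the sum of a matrix of rank at most $CKm$ and a matrix with $\nn\cdot_4^4\le C/K$. Therefore
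\[
\frac1m\,\E\sum_{k:\,1-s_k^2\le\delta}(1-s_k^2)^2\le CK\delta^2+\frac CK ,
\]
so there is no atom at $1$ either. We write the limit as $\pi^{-2}(1-s^2)^2\nu_\xi(ds)$.

The matrix $X_+$ decreases when $k_+$ increases, so $c_n(\xi)$ is nonincreasing in $\xi$. By \eqref{decay}, $c_n(\xi)\le c_n(0)\le Cn^{-1/9}$. By \eqref{DK}, $c_n(\xi)\le c_2(\xi)\le C/\xi$ for $\xi\ge1$. So $\mathcal R$ is finite and nonincreasing, and it tends to $0$ by dominated convergence. For positivity, let $e=p_0-p_{-1}$. Lemma \ref{first} gives
\[
\tr(eX_+)\longrightarrow\frac1{\pi^2}\int_\xi^{\xi+1}\arccot y\,dy>0 .
\]
Since $(\tr eX_+)^2\le\tr e\,\tr X_+^2$, we conclude that $c_2(\xi)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meso}]
Define $p_-,q_-,X_-$ at the lower end by the reflection $M\mapsto-M$, and put $B_\pm=p_\pm-q_\pm$. Then $q^\perp=q_+^\perp+q_-^\perp$ and $p-q=B_++B_-$.

\emph{The term $n=1$.} We have $\Tr X=\Tr pq_+^\perp+\Tr pq_-^\perp$. Let $S_+(t)$ be the part of $S(t)$ with $y>\gamma_+$. Take $U=[\gamma_-,0]$ in Lemma \ref{first}. After rescaling, the integral in that lemma minus $S_+(t)$ is
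\[
\int_{\gamma_-/t}^0dx\int_0^\infty dy\,\rho_0(tx)\rho_0(ty)\Big(\frac{\ind_{y>\xi}}{(x-y)^2+1}-\frac{\ind_{y>1}}{(x-y)^2}\Big).
\]
The kernel in parentheses is integrable over $x<0<y$, and its integral is
\[
\lim_{Y\to\infty}\Big(\int_\xi^Y\arccot y\,dy-\ln Y\Big)=1-\tfrac12\ln(1+\xi^2)-\xi\arccot\xi .
\]
By dominated convergence this gives the explicit part of $\mathcal C(\xi_+)$, with the factor $\rho_0(0)^2$. The lower end is identical. We now return to the original units. H\"older continuity gives $S(t)=(\rho_-^2+\rho_+^2)\ln(1/t)+O(1)$.

\emph{The terms $n\ge2$.} By \eqref{decay}, the sums $\frac1{Nt}\sum_{n\ge2}\Tr X_\pm^n/n$ are bounded in $L^1$. In case (ii) they converge in $L^1$ to $\rho_\pm^2\mathcal R(\xi_\pm)$, by Lemma \ref{moments} and \eqref{decay}. For a Fermi sea we have $X=X_+$, and the proof is complete. For a window with two ends, all assertions follow once we show that
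\begin{equation}\label{decouple}
\frac1{Nt}\sum_{n\ge2}\frac1n\,\E\big|\Tr(X^n-X_+^n-X_-^n)\big|\le Ct^{1/72}\ln\frac1t .
\end{equation}

For symmetric $B$ let $\Theta_n(B)=\Tr\max(B,0)^{2n}$. The positive eigenvalues of $p-q$ are the nonzero numbers $(1-s_k^2)^{1/2}$. Thus $\Tr X^n=\Theta_n(B_++B_-)$, and likewise $\Tr X_\pm^n=\Theta_n(B_\pm)$. For symmetric contractions and $n\ge2$, differentiation along a segment and H\"older's inequality give
\[
|\Theta_n(B)-\Theta_n(B')|\le2n\,\|B-B'\|_4\max(\|B\|_4,\|B'\|_4)^3 .
\]
Let $w_\pm$ be the spectral projections of $A$ on intervals of radius $(\gamma_+-\gamma_-)/3$ around $\gamma_\pm$. By \eqref{loc} with $K$ of order $1/t$, and by \eqref{decay},
\[
\E\|B_\pm-w_\pm B_\pm w_\pm\|_4^4\le CNt^2,\qquad\E\|B_\pm\|_4^4\le CNt .
\]
Since $w_+w_-=0$ and $\Theta_n$ is additive on direct sums,
\[
\frac1{Nt}\,\E\big|\Tr(X^n-X_+^n-X_-^n)\big|\le Cn\,t^{1/4}.
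\]
The terms $n\le n_0:=\lceil t^{-1/8}\rceil$ thus contribute $O(t^{1/8})$ to \eqref{decouple}.

For $n>n_0$ we bound the three traces separately. Those of $X_\pm^n$ contribute $O(t^{1/72})$ by \eqref{decay}. The last display and \eqref{decay} also give
\[
\E\Tr X^n\le\E\Tr X^{n_0}\le CNt\cdot t^{1/72}.
\]
So the range $n_0<n\le t^{-8}$ contributes $O(t^{1/72}\ln(1/t))$. By \eqref{global}, the range $n>t^{-8}$ contributes $O(t^{3/4})$. This proves \eqref{decouple}.
\end{proof}

\section{Initial semi-circular distribution}\label{semi}

Let $\rho_0(x)=\frac1{2\pi}\sqrt{4-x^2}$. Then $z=-G_{\mu_0}(z)-1/G_{\mu_0}(z)$, and the same relation links $\zeta+tG_{\mu_t}(\zeta)$ to $G_{\mu_t}(\zeta)$. Equation \eqref{master} becomes
\[
[1]-r[fg]+rt\big([1][fg]-[f][g]\big)=\frac{G_{\mu_0}(z)G_{\mu_t}(\zeta)}{1-G_{\mu_0}(z)G_{\mu_t}(\zeta)},
\]
where $\mu_t$ is the semi-circular law of variance $1+t$.

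Consider the half filled band of \cite{VLG}, that is $\gamma_-=-\infty$, $\gamma_+=0$ and $Q=P$. Here $\rho_+=1/\pi$ and $\Gamma_+=t$. To compute $S(t)$, put $x=2\sin(\alpha-\beta)$ and $y=2\sin(\alpha+\beta)$. The region $-2<x<0<y<2$ becomes $|\alpha|<\min(\beta,\frac\pi2-\beta)$, and
\[
\frac{\rho_0(x)\rho_0(y)}{(x-y)^2}\,dx\,dy=\frac1{2\pi^2}\Big(\frac{\cos^2\alpha}{\sin^2\beta}+\frac{\sin^2\beta}{\cos^2\alpha}-2\Big)d\alpha\,d\beta .
\]
With the cutoff $\beta>t/4$, the three terms contribute $\ln\frac4t+\frac12-\frac12\ln2$, $\frac12\ln2$ and $-\frac{\pi^2}8$, in units of $\pi^{-2}$ and up to $o(1)$. Passing to the cutoff $y>t$ subtracts $1$. Since $\mathcal C(0)=1+\mathcal R(0)$, Theorem \ref{meso} gives
\[
\ln|\det G|=-\frac{Nt}{2\pi^2}\Big(\ln\frac4t+\frac12-\frac{\pi^2}8+\mathcal R(0)+o(1)\Big).
\]
If the $a_j$ are the quantiles of $\rho_0$, this holds in $L^1$ for $1/N\ll t\ll1$. If $A$ is an independent GOE matrix, eigenvalue rigidity \cite{EYY} gives $\Delta\le N^{\epsilon/2}/(Nt)$ with probability tending to one, for any $\epsilon>0$. The formula then holds in probability for $N^{-1+\epsilon}\le t\ll1$.

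We have not found a closed form for the measures $\nu_\xi$ or for the constant $\mathcal R(0)$. They are determined by the recursion in Lemma \ref{chains}. Since $t$ may tend to $0$ arbitrarily slowly in Theorem \ref{meso}, they are also obtained from the solution of \eqref{master} as $t\to0$. The fluctuations of $\ln\det(G^\dagger G)$ are not addressed here.

\end{document}
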